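# Quasi-Polynomial Models for Approximate Reserve Deliverability on Planar DC Grids with Bounded Local Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exchange of reserves is deliverable if the grid can serve every pattern of activation. The exact model of Madani, Ruan and Papavasiliou has one scenario per subset of locations, and their compact inner approximations can lose a fixed share of the value of the exchanges. We study nodal DC grids with $m$ lines that are planar up to local crossings, with bounded bus degrees, mesh sizes and reactance ratios. For every $\delta\in(0,1)$ we construct an order-book-agnostic linear program of size $(m/\delta)^{O(\log^5 m/\delta)}$ that accepts all deliverable schedules. Every accepted schedule is deliverable once the rating of each line $k$ is raised by $\delta\ell_k$ times the largest rating. Here $\ell_k$ is the mean number of lines used by a transfer between the ends of $k$. If these numbers, and the ratio of the largest rating to the smallest available capacity, are polylogarithmic, we obtain a quasi-polynomial model that guarantees deliverability and captures any fixed share $1-\varepsilon$ of the cross-zonal value for every order book. Without this condition, the required rating increases can still be made small in root mean square. The size does not depend on the traded volume. We also prove that exact deliverability is coNP-complete on the same class of grids, and that without planarity the approximation problem is NP-hard for a constant $\delta$.

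## 1 Introduction

### 1.1 Context and Contributions

Reserves are procured before anyone knows which of them will be activated. In a meshed grid, one exchange may be feasible only because a second exchange relieves a line, and the second may never be activated. European system operators therefore ask that *every* activation of the procured demand can be served within the network limits.

Madani et al. (2026) formalize this requirement as a stochastic program $SP$ with $2^{|N|}$ scenarios, where $N$ is the set of locations. They show that it can be written as a constraint on net positions alone, independently of the order book. They also study two compact inner approximations, the bilateral model $IBBE$ and the stronger multilateral model $IBME$, and leave scalable methods for $SP$ itself to future work.

Van Caelenberg et al. (2026, 2027) treat related nodal problems by generating scenarios iteratively. The first of these papers reports energy and reserve costs up to 17% higher under the bilateral model on a 29-bus system. Bienstock and Muñoz (2018) give small approximate linear programs for network problems of bounded treewidth, but a planar grid can have treewidth of order $\sqrt{|N|}$.

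A small example shows what $IBME$ can miss. Place seven buses at the corners, side midpoints and centroid of a triangle. Join each midpoint to its two corners, and the centroid to all three, by lines rated 1 MW. Connect the corners by two more lines rated $\mu$, and make all reactances equal. Each corner offers 1 MW of reserve and the centroid offers 3 MW, at no cost. Each midpoint demands 2 MW at a common price. These quantities are the coefficients of Popoviciu's classical inequality.

For $\mu=0$ the corners share one voltage angle. One activated demand is served by its two corners, two by the centroid and their common corner, and three by all the supply. Thus 6 MW are deliverable. However, $IBME$ splits the exchange into exchanges with a single importer, none of which may load the two corner lines. Each importer must then be the barycenter of its exporters, so the centroid cannot export and at most 3 MW are served. By continuity, $IBME$ still loses about half of the value for small positive $\mu$.

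This paper asks whether a model much smaller than $SP$ can be safe and keep almost all of the value, whatever the bids. We answer positively for a class of planar grids. We know of no earlier model of subexponential size with such a guarantee, even on a square lattice.

Section 2 replaces the scenarios by inequalities indexed by bus prices.

Section 3 states the main theorem. It applies to nodal DC grids that are planar up to local crossings and have bounded degrees, mesh sizes and reactance ratios. It gives a quasi-polynomial model that is exact up to a small margin on each line. When loop flows are short and available capacities are comparable, this yields a safe model with value capture $1-\varepsilon$.

Section 4 contains the main new idea. On a planar grid, each price inequality is a sum of local terms. We show that whole regions can be deleted from this sum, and that a penalty along their boundaries keeps the inequality valid.

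Section 5 chooses the regions so that the remaining sum has polylogarithmic treewidth, and completes the proof. The choice adapts the random balanced cuts of Cohen-Addad et al. (2023) and Chang et al. (2025), developed for metric embeddings. Repairing solutions along a random decomposition goes back to Arora (1998).

Section 6 shows that neither the margin nor planarity can be dropped, under standard complexity assumptions. Section 7 concludes.

## 2 Reserve Deliverability as a Family of Price Inequalities

### 2.1 Base Model, Notation and Terminology

The grid is connected, with buses $N$ and $m\ge2$ lines. Line $k$ has reactance $r_k>0$, rating $F_k\ge0$ in both directions, and an arbitrary orientation. For $k=(u,v)$ and $\pi\in\mathbb R^N$, write $\nabla_k\pi=\pi_u-\pi_v$. A *circulation* is a vector $c\in\mathbb R^m$ with zero net outflow at every bus.

A vector of injections is *balanced* if its entries sum to zero. With $H$ the PTDF matrix, the flow-based domain is
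$$K(F)=\{y\in\mathbb R^N:\ y\text{ balanced},\ |Hy|\le F\}.$$

A *schedule* is a pair $(ne,nr)$ of balanced energy and upward reserve net positions. It is *deliverable* in a domain $K$ if $nr=TRS-TRD$ for some total supplies and demands $TRS,TRD\ge0$ such that
$$\forall\, d\in[0,TRD]\quad \exists\, p\in[0,TRS]:\qquad ne+p-d\in K. \tag{DEL}$$

Let $\mathcal X(F)$ be the set of schedules deliverable in $K(F)$. For fixed $ne$, the section $XSP=\{nr:(ne,nr)\in\mathcal X(F)\}$ is the exact set of secure exchanges of Madani et al. (2026), with one location per bus.

Downward reserves need no separate treatment when opposite demands may offset each other and opposite supplies may be activated together. Replace each downward activation by its unused part. The requirement for $(ne,nr^{up},nr^{down})$ then becomes (DEL) for the schedule $(ne-nr^{down},\,nr^{up}+nr^{down})$.

### 2.2 Price Inequalities

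Write $\pi\wedge0$ and $\pi\vee0$ for the componentwise minimum and maximum with zero. Let $h_K(\pi)=\sup_{y\in K}\langle\pi,y\rangle$ and
$$\Phi(\pi)=\langle ne,\pi\rangle+\langle nr,\pi\wedge0\rangle .$$
The next statement is the usual support-function test for an inclusion. The same test underlies the lift zonoid order of Koshevoy and Mosler (1998).

**Proposition 1.** *Let $K$ be a nonempty polyhedron of balanced injections. A schedule is deliverable in $K$ if and only if $\Phi(\pi)\le h_K(\pi)$ for all $\pi$. In that case (DEL) holds for every decomposition $nr=TRS-TRD$ with $TRS,TRD\geq0$. In particular, a schedule belongs to $\mathcal X(F)$ if and only if*
$$\Phi(\pi)\le\sum_kF_k\,|\nabla_k\pi-r_kc_k|\qquad\text{for all }\pi\text{ and all circulations }c. \tag{PRICE}$$

*Proof.* Condition (DEL) is the inclusion of polyhedra $ne-[0,TRD]\subseteq K-[0,TRS]$. Comparing support functions gives
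$$\langle ne,\pi\rangle-\langle TRD,\pi\wedge0\rangle\le h_K(\pi)-\langle TRS,\pi\wedge0\rangle,$$
which is $\Phi(\pi)\le h_K(\pi)$.

A vector $f$ is a DC flow exactly when $\sum_kr_kc_kf_k=0$ for every circulation $c$. Hence $h_{K(F)}(\pi)$ is the maximum of $\langle\nabla\pi,f\rangle$ over such $f$ with $|f|\le F$. By linear programming duality, it equals the minimum over $c$ of the right-hand side of (PRICE). ∎

The set $\mathcal X(F)$ is therefore convex. The scenarios with no activation and with full activation show that a deliverable schedule satisfies
$$|f^0|\le F,\quad |f^1|\le F,\qquad\text{where } f^0=H\,ne,\quad f^1=H(ne+nr). \tag{1}$$

## 3 An Approximation Theorem for Tiled Grids

The following definition allows lines to cross inside small parts of the grid.

**Definition 1 (Tiled grids).** A *tiling* is a partition of the lines into connected subnetworks, called *cells*, together with an embedding of the bus–cell incidence graph in the sphere. Put a new vertex, called a *mesh*, in each face of this embedding, and join it to every corner of that face. This gives a triangulation $T$, possibly with parallel edges, in which each triangle has one bus, one cell and one mesh.

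For $\gamma\ge4$, the grid is *$\gamma$-tiled* if it is given with a tiling such that:

- every cell has at most $\gamma$ lines;
- every vertex of $T$ has degree at most $\gamma$, apart from at most one *exceptional* bus and one *exceptional* mesh;
- $1/\gamma\le r_k\le1$ and $0\le F_k\le1$ for every line.

The upper bounds on $r_k$ and $F_k$ only fix the units. A plane grid whose bus degrees, inner face lengths and reactance ratios are at most $d\ge2$ is $2d$-tiled, with one cell per line.

**Definition 2 (Loop length).** Let $i^k$ be the DC flow of a unit transfer from the first end of line $k$ to the second. The *loop length* of $k$ is $\ell_k=\sum_e|i^k_e|$.

This is the mean number of lines traversed by the transfer, and $1\le\ell_k\le m$.

A *linear model* of a set is a system of linear inequalities whose solutions project onto that set. Its *size* is its number of variables and inequalities.

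**Theorem 1.** *For every $\gamma$-tiled grid and every $\delta\in(0,1)$, there is a set $Y$ of schedules such that*
$$\mathcal X(F)\subseteq Y\subseteq\mathcal X(F+\delta\ell),$$
*and $Y$ has a linear model of size*
$$(m\gamma/\delta)^{O(\gamma^7\log^5m/\delta)}.$$
*The model depends only on the grid and $\delta$. For rational data, it is built by an always-correct randomized algorithm whose expected time is polynomial in this bound and the input length.*

The proof occupies Sections 4 and 5. We first give two consequences. As in Madani et al. (2026), the *value capture* of a model is its welfare gain over the market without exchanges, divided by the gain of the exact model.

**Corollary 1 (Safe models with almost full value capture).** *Consider a $\gamma$-tiled grid and fixed energy positions with $RAM_k:=F_k-|f^0_k|>0$ for all $k$. Let $\rho=\max_k\ell_k/RAM_k$. For every $\varepsilon\in(0,1)$, there is a set $X$ with*
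$$(1-\varepsilon)\,XSP\subseteq X\subseteq XSP$$
*and with a linear model of size $(m\gamma\rho/\varepsilon)^{O(\gamma^7\rho\log^5m/\varepsilon)}$. Its value capture is at least $1-\varepsilon$ for every order book of divisible bids that is feasible without exchanges.*

*If energy and reserves are co-optimized and all ratings are positive, the same holds with $\mathcal X(F)$ in place of $XSP$ and $\rho=\max_k\ell_k/F_k$.*

*Proof.* Take $\delta=\varepsilon/\rho$ and $X=\{nr:(ne,(1+\varepsilon)nr)\in Y\}$. Since $XSP$ is convex and contains zero, $X$ contains $(1-\varepsilon)XSP$.

If $nr\in X$, each activation of $(1+\varepsilon)nr$ can be served with flows $f^0+g$ such that $|f^0+g|\le F+\varepsilon RAM$. Dividing the activated quantities by $1+\varepsilon$ gives
$$\Big|f^0+\frac g{1+\varepsilon}\Big|\le\frac{|f^0+g|+\varepsilon|f^0|}{1+\varepsilon}\le F .$$
Hence $nr\in XSP$.

With divisible bids, welfare is a concave function of the net positions. Scaling optimal positions by $1-\varepsilon$ therefore keeps at least that share of the gain. For co-optimization, use $Y/(1+\varepsilon)$. ∎

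The model is quasi-polynomial whenever $\gamma$, $\rho$ and $1/\varepsilon$ are polylogarithmic in $m$. For example, $\ell_k=O(\log m)$ on the square torus with unit reactances (Lawler and Narayanan, 2009). Folding the torus along two mirror lines gives the same bound on the square lattice. With available capacities bounded below and fixed $\varepsilon$, the lattice thus has a safe model of size $\exp(O(\log^7m))$, whereas $SP$ has $\exp(\Omega(m))$ scenarios.

Individual loop lengths can be large, but they are always small on average.

**Corollary 2 (No assumption on loop lengths).** *For every $\gamma$-tiled grid and $\varepsilon\in(0,1)$, there are margins $\Delta\ge0$ with $(\frac1m\sum_k\Delta_k^2)^{1/2}\le\varepsilon$ and a set $Y$ with $\mathcal X(F)\subseteq Y\subseteq\mathcal X(F+\Delta)$, such that $Y$ has a linear model of size $(m\gamma/\varepsilon)^{O(\gamma^8\log^7m/\varepsilon)}$.*

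*Proof.* By Theorem 1.5 of Schild et al. (2018), on every weighted graph the matrix with entries $|i^k_e|\sqrt{r_e/r_k}$ has spectral norm $O(\log^2|N|)$. Applying it to the all-ones vector shows that $\ell$ has root mean square $O(\sqrt\gamma\log^2m)$. Use Theorem 1 with $\delta$ a small constant multiple of $\varepsilon/(\sqrt\gamma\log^2m)$. ∎

## 4 Valid Inequalities from Grids with Holes

### 4.1 Local Form of the Price Inequalities

Delete the cell vertices from $T$. What remains is a connected bipartite plane multigraph $S$ on the buses and meshes, whose faces are the cells. Its dual $M$ is a connected planar multigraph on the cells.

A *labeling* $\xi=(\pi,\psi)$ gives a real number $\pi_u$ to each bus and $\psi_v$ to each mesh. For a cell $t$, let $\operatorname{osc}_t(\xi)$ be the range (maximum minus minimum) of $\pi$ on the buses of $t$, plus the range of $\psi$ on its meshes. Put $\operatorname{Osc}(\xi)=\sum_t\operatorname{osc}_t(\xi)$.

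For a bus $u$ of $t$, let $j_{t,u}(\psi)$ be the label of the mesh after $u$ minus that of the mesh before $u$, clockwise around $t$. These are differences of face potentials in the bus–cell incidence graph. As $\psi$ varies, they therefore give exactly the circulations of that graph, that is, the arrays with $\sum_uj_{t,u}=0$ for all $t$ and $\sum_tj_{t,u}=0$ for all $u$.

Define
$$C_t(\xi)=\min\Big\{\sum_{k\in t}F_k|\nabla_k\pi-r_kc_k|:\ c\in\mathbb R^t\text{ has net outflow }j_{t,u}(\psi)\text{ at each bus }u\text{ of }t\Big\},$$
$$E_t(\xi)=\sum_{k\in t}\big[f_k^0\,\nabla_k(\pi\vee0)+f_k^1\,\nabla_k(\pi\wedge0)\big]-C_t(\xi).$$
The minimization is feasible because the cell is connected. The term $E_t$ depends only on the labels of $t$ and is positively homogeneous in them. For fixed labels, it is affine in the schedule.

**Lemma 1 (Local Form Lemma).** *On a $\gamma$-tiled grid, consider a schedule satisfying (1).*

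*(a) For all labelings, $|E_t(\xi)|\le\gamma^2\operatorname{osc}_t(\xi)$ and $|E_t(\xi)-E_t(\xi')|\le3\gamma^2\|\xi-\xi'\|_\infty$.*

*(b) If the schedule is deliverable, then $\sum_tE_t(\xi)\le0$ for every $\xi$.*

*(c) Given $\pi$ and a circulation $c$, put $\lambda_k=\nabla_k\pi-r_kc_k$. There is a labeling $\xi=(\pi,\psi)$, with $\psi$ zero at some mesh, such that*
$$\sum_tE_t(\xi)\ge\Phi(\pi)-\sum_kF_k|\lambda_k|,\qquad \operatorname{Osc}(\xi)\le5\gamma\sum_k\ell_k|\lambda_k|.$$

*Proof.* See Appendix A. ∎

### 4.2 Removing Regions from an Inequality

A *hole* is a nonempty set $D$ of cells that is connected in $M$. Let $R_D$ be the radius of $M[D]$.

Let $Q$ be a component of $M-D$. Both $Q$ and its complement are connected in $M$. By planar duality, they are separated by a simple cycle $\Gamma_Q=(v_1,v_2,\dots)$ of $S$. Each edge of this cycle has a cell of $Q$ on one side and a cell of $D$ on the other. With cyclic indices, define
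$$\operatorname{var}_Q(\xi)=\sum_{i:\ v_i\text{ not exceptional}}|\xi(v_{i+1})-\xi(v_{i-1})|,$$
$$P_D(\xi)=2\gamma^2(2R_D+1)\sum_Q\operatorname{var}_Q(\xi).$$
The penalty $P_D$ depends only on labels of cells in $D$.

**Lemma 2 (Filling Lemma).** *For every labeling $\xi$ and every component $Q$ of $M-D$, there is a labeling $\xi^Q$ such that:*

*(a) $\xi^Q=\xi$ on every cell of $Q$;*

*(b) $\operatorname{osc}_t(\xi^Q)=0$ for every $t\notin Q\cup D$;*

*(c) $\sum_{t\in D}\operatorname{osc}_t(\xi^Q)\le2(2R_D+1)\operatorname{var}_Q(\xi)$.*

*Proof.* One of $v_i,v_{i+1}$ is a bus and the other is a mesh. Let $\phi(v_i)\in\mathbb R^2$ list their labels, with the bus first. The increments $\alpha_i=\phi(v_i)-\phi(v_{i-1})$ satisfy
$$\sum_i\alpha_i=0,\qquad\|\alpha_i\|_1=|\xi(v_{i+1})-\xi(v_{i-1})|.$$
In each of the two coordinates, at most one nonzero increment is omitted from $\operatorname{var}_Q$, and it is the negative of the sum of the others. Hence $\sum_i\|\alpha_i\|_1\le2\operatorname{var}_Q(\xi)$.

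Let $\Omega$ be the closed disc bounded by $\Gamma_Q$ that contains $D$. Send the vector $\alpha_i$ across the edge $v_{i-1}v_i$ into $\Omega$. From there, send it along at most $R_D$ edges of $M[D]$ to a fixed center of $D$. Because $\sum_i\alpha_i=0$, this flow is conserved at every cell of $\Omega$.

The amounts crossing the edges of $S$ thus sum to zero around each face in the disc. They are therefore the increments of a function on the vertices in $\Omega$ that extends $\phi$. On $\Omega$, let $\xi^Q$ be the first coordinate of this function at buses and the second at meshes. Elsewhere let $\xi^Q=\xi$. The two definitions agree on $\Gamma_Q$, which gives (a).

No flow crosses an edge of a cell outside $Q\cup D$, which gives (b).

Finally, the oscillation of a cell is at most the sum of the norms of the increments around it. Summed over the cells of $D$, each $\alpha_i$ is counted once on $\Gamma_Q$ and twice on each edge of its path. This gives (c). ∎

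A *perforation* $\mathcal D$ is a family of pairwise disjoint holes, which may touch each other. Define
$$E^{\mathcal D}(\xi)=\sum_{t\notin\bigcup\mathcal D}E_t(\xi)-\sum_{D\in\mathcal D}P_D(\xi).$$

The penalties do not control the price difference between two components of $M-D$. We also cannot shift the prices in one component, because $E_t$ involves $\pi\wedge0$. The next proof avoids both difficulties by using a separate price inequality for each component.

**Proposition 2.** *On a $\gamma$-tiled grid, every deliverable schedule satisfies $E^{\mathcal D}(\xi)\le0$ for every perforation $\mathcal D$ and every labeling $\xi$.*

*Proof.* We use induction on the number of holes. The case without holes is Lemma 1(b). Otherwise choose $D\in\mathcal D$, put $\mathcal D'=\mathcal D\setminus\{D\}$, and form $\xi^Q$ for each component $Q$ of $M-D$.

A cell $t\notin D$ lies in exactly one component. For that component $E_t(\xi^Q)=E_t(\xi)$. For the others $E_t(\xi^Q)=0$, by Lemmas 1(a) and 2(b).

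A hole $D'\in\mathcal D'$ also lies in exactly one component, for which $P_{D'}(\xi^Q)=P_{D'}(\xi)$. For any other component, $\xi^Q$ is constant on the buses of $D'$ and constant on its meshes, since adjacent cells share a bus and a mesh. Then $P_{D'}(\xi^Q)=0$.

Using the induction hypothesis, and then Lemmas 1(a) and 2(c), we get
$$0\ge\sum_QE^{\mathcal D'}(\xi^Q)=E^{\mathcal D}(\xi)+P_D(\xi)+\sum_Q\sum_{t\in D}E_t(\xi^Q)\ge E^{\mathcal D}(\xi).\qquad∎$$

## 5 A Finite Formulation of Quasi-Polynomial Size

### 5.1 Choosing the Holes

Write $M/\mathcal D$ for the graph obtained by contracting each hole to a vertex. For an edge $a$ of $M$, let $\beta_a(\mathcal D)$ be the sum of $2R_D+1$ over the holes that contain exactly one end of $a$.

**Lemma 3 (Perforation Lemma).** *For $\eta\in(0,1)$, one can compute a list of perforations, in expected time polynomial in the size of $M$ and in $1/\eta$, such that:*

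*(a) each $M/\mathcal D$ has treewidth $O(\log^5m/\eta)$;*

*(b) each cell lies in a hole in at most a fraction $\eta$ of the list;*

*(c) for each edge $a$, the average of $\beta_a(\mathcal D)$ over the list is at most $\eta$.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *On a $\gamma$-tiled grid, suppose that $M/\mathcal D$ has treewidth at most $w\ge1$. Then one can compute in polynomial time a tree decomposition on the buses and meshes, of width $O(\gamma^2w)$, with the following property. Each cell term and each absolute difference in the penalties of $E^{\mathcal D}$ has all its labels in one bag.*

*Proof.* See Appendix A. ∎

### 5.2 The Model $PERF$

Set $\eta=\delta/(20\gamma^5)$ and take the list from Lemma 3. Each $E^{\mathcal D}$ has at most $m$ cell terms and at most $\gamma m$ absolute differences, the latter with coefficients $O(\gamma^2m)$. Under (1), Lemma 1(a) gives a common Lipschitz constant $\Lambda=O(\gamma^3m^2)$ for these functions in the maximum norm. Put $b=\lceil\Lambda/\eta\rceil$.

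Let $Y$ be the set of pairs $(ne,nr)$ satisfying
$$\sum_une_u=\sum_unr_u=0,\qquad f^0=H\,ne,\qquad f^1=H(ne+nr), \tag{PERF1}$$
$$-F\le f^0\le F,\qquad -F\le f^1\le F, \tag{PERF2}$$
$$E^{\mathcal D}(\xi)\le0\qquad\text{for all listed }\mathcal D\text{ and all integer }\xi\text{ with }\|\xi\|_\infty\le b. \tag{PERF3}$$

*Proof of Theorem 1.* Proposition 2 and (1) give $\mathcal X(F)\subseteq Y$.

**Accuracy.** Take a schedule in $Y$, a price vector $\pi$ and a circulation $c$. Put $\lambda_k=\nabla_k\pi-r_kc_k$. By Proposition 1, it suffices to prove
$$\Phi(\pi)\le\sum_k(F_k+\delta\ell_k)|\lambda_k|. \tag{2}$$
If $\pi\ge0$ or $\pi\le0$, then $\Phi(\pi)$ equals $\langle ne,\pi\rangle$ or $\langle ne+nr,\pi\rangle$, and (2) follows from (PERF2).

Otherwise take $\xi$ from Lemma 1(c). Here $\pi$ takes both signs, $\psi$ vanishes somewhere, and $M$ is connected. Hence $0<\|\xi\|_\infty\le\operatorname{Osc}(\xi)$. Scale $\xi$ so that its total oscillation is $b$, and round to integers. By (PERF3), the scaled labeling has $E^{\mathcal D}\le\Lambda\le\eta b$. Scaling back gives, for every listed $\mathcal D$,
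$$E^{\mathcal D}(\xi)\le\eta\operatorname{Osc}(\xi). \tag{3}$$

Next we average the identity
$$\sum_tE_t(\xi)=E^{\mathcal D}(\xi)+\sum_{t\in\bigcup\mathcal D}E_t(\xi)+\sum_{D\in\mathcal D}P_D(\xi) \tag{4}$$
over the list. By Lemmas 1(a) and 3(b), the middle term has average at most $\gamma^2\eta\operatorname{Osc}(\xi)$.

For the last term, let $O(v)$ be the sum of $\operatorname{osc}_t(\xi)$ over the corners of $S$ at a vertex $v$. Consecutive neighbors of $v$ share a cell, so the labels of any two neighbors differ by at most $O(v)$. Charge the term at $v_i$ in $\operatorname{var}_Q$ to the edge $v_{i-1}v_i$. Identifying the edges of $S$ with those of $M$, we obtain
$$\sum_{D\in\mathcal D}P_D(\xi)\le2\gamma^2\sum_{v\text{ not exceptional}}O(v)\sum_{a\ni v}\beta_a(\mathcal D).$$
Each inner sum has average at most $\gamma\eta$, by Lemma 3(c). Also $\sum_vO(v)\le\gamma\operatorname{Osc}(\xi)$. The last term of (4) thus has average at most $2\gamma^4\eta\operatorname{Osc}(\xi)$.

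Together with (3) and Lemma 1(c), these bounds give
$$\Phi(\pi)-\sum_kF_k|\lambda_k|\le4\gamma^4\eta\operatorname{Osc}(\xi)\le20\gamma^5\eta\sum_k\ell_k|\lambda_k|,$$
which is (2).

**Size.** We write the dynamic program for (PERF3) as linear inequalities, in the manner of Martin et al. (1990). Fix $\mathcal D$, root the decomposition from Lemma 4, and assign each term of $E^{\mathcal D}$ to one bag containing its labels. Let $B_x$ be the bag at node $x$, and let $G_x$ be the sum of the terms assigned to it. Let $I_x$ be the intersection of $B_x$ with the parent bag, taken empty at the root.

Introduce a variable $z_x(\zeta)$ for each labeling $\zeta$ of $I_x$ by integers in $[-b,b]$. For each such labeling $\xi$ of $B_x$, impose
$$z_x(\xi|_{I_x})\ge G_x(\xi)+\sum_{y\text{ child of }x}z_y(\xi|_{I_y}),\qquad z_{\rm root}\le0. \tag{PERF3'}$$
These inequalities are linear in $(f^0,f^1,z)$. By induction from the leaves, the least possible $z_x(\zeta)$ is the maximum of the terms in the subtree of $x$ over labelings that extend $\zeta$. Hence (PERF3') has a solution exactly when (PERF3) holds for $\mathcal D$.

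The bags have size $O(\gamma^2\log^5m/\eta)=O(\gamma^7\log^5m/\delta)$. The number of label values, of bags and of perforations is polynomial in $m\gamma/\delta$. This gives the stated size. Each constant $C_t(\xi)$ is the value of a linear program on one cell, which gives the construction time. ∎

## 6 Limits of Approximation

The next theorem shows that the margin and planarity are both needed.

**Theorem 2.** *There are constants $\gamma_0$ and $\delta_0>0$ such that it is NP-hard to distinguish*
$$(0,nr)\in\mathcal X(F)\qquad\text{from}\qquad(0,nr)\notin\mathcal X(F+\delta\ell)$$
*in each of the following settings, with unit reactances and ratings in $[0,1]$.*

*(a) The grid is $\gamma_0$-tiled and $\delta=\delta_0/m^2$.*

*(b) The grid need not be planar, all buses but one have degree at most $\gamma_0$, all loop lengths are at most $\gamma_0$, and $\delta=\delta_0$.*

*Moreover, for every constant $C\ge1$, on the grids in (b) with ratings in $[\delta_0/C,1]$, it is NP-hard to distinguish $(0,nr)\in\mathcal X(F)$ from $(0,nr/C)\notin\mathcal X(F)$.*

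*Proof.* See Appendix A. ∎

An infeasible extreme scenario can be verified by linear programming. Part (a) therefore shows that deliverability is coNP-complete on $\gamma_0$-tiled grids. These instances do use crossings inside cells.

Part (b) and the last statement rule out analogues of Theorem 1 and Corollary 1 without planarity, unless NP has randomized quasi-polynomial algorithms. For Corollary 1, this holds even if the factor $1-\varepsilon$ in the inclusion is replaced by any positive constant.

## 7 Conclusions

On planar nodal grids with bounded local parameters, reserve deliverability can be modeled in quasi-polynomial size up to small line margins. If loop lengths and capacity ratios are polylogarithmic, one such model is safe and captures almost all of the cross-zonal value for every order book. This includes co-optimization with energy and with reserves in both directions. Exactness on tiled grids, and the same approximation without planarity, are computationally hard.

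The exponents are large, so the result establishes what is possible and does not yet give a practical clearing model. It also does not cover generation shift keys, contingency constraints, or procurement of more reserve supply than demand. Whether polynomial size is achievable on the square lattice remains open.

## Appendix A. Proofs of Results Deferred from the Main Text

**Proof of Lemma 1.**

(a) Route the outflows $j_{t,u}$ on a spanning tree of the cell. Each line then carries at most $\gamma$ times the range of $\psi$ on $t$. Thus $C_t$ is at most $\gamma$ times the range of $\pi$ plus $\gamma^2$ times the range of $\psi$.

Since $|\nabla_k(\pi\vee0)|+|\nabla_k(\pi\wedge0)|=|\nabla_k\pi|$, the first sum in $E_t$ is at most $\gamma$ times the range of $\pi$ in absolute value. This proves the first bound.

That sum is $2\gamma$-Lipschitz in the maximum norm. The function $C_t$ is a seminorm, so the bound above makes it $(2\gamma+2\gamma^2)$-Lipschitz. The second bound follows from $\gamma\ge4$.

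(b) Summed over all cells, the first sums in $E_t$ give
$$\langle ne,\pi\vee0\rangle+\langle ne+nr,\pi\wedge0\rangle=\Phi(\pi).$$
The minimizers defining the $C_t$ combine into a circulation, because $\sum_tj_{t,u}=0$. Now apply (PRICE).

(c) The net outflows of $c$ into the cells form a circulation of the incidence graph. They equal $j(\psi)$ for some $\psi$, which can be shifted to vanish at one mesh. Using $c$ in each $C_t$ gives the first inequality.

The vector with entries $\nabla_k\pi/r_k=c_k+\lambda_k/r_k$ is a DC flow. It has the same injections as $\sum_k(\lambda_k/r_k)i^k$, so the two are equal. With $A=\sum_k\ell_k|\lambda_k|$, we get $\|\nabla\pi\|_1\le\gamma A$ and $\|c\|_1\le2\gamma A$.

On a cell $t$, the range of $\pi$ is at most $\sum_{k\in t}|\nabla_k\pi|$. The range of $\psi$ is at most $\sum_u|j_{t,u}|\le2\sum_{k\in t}|c_k|$. Summing gives $\operatorname{Osc}(\xi)\le5\gamma A$. ∎

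**Proof of Lemma 3.**

We use three published facts about connected planar graphs with at most $m$ vertices and unit edge lengths.

1. There is a random chain of nested partitions $\mathcal C_0,\dots,\mathcal C_L$ into *clusters*, with $L=O(\log m)$, running from the singletons to the whole vertex set. Each cluster of $\mathcal C_i$ induces a connected graph of diameter at most $2^i$. Each edge is cut by $\mathcal C_i$ with probability $O(2^{-i})$. Contracting the children of any cluster turns it into a graph of diameter at most $h=O(1)$. This is Theorem 2.3 of Chang et al. (2025), whose construction samples the chain in polynomial time.
2. If every vertex is within distance $d\ge1$ of a set of $q$ vertices, the treewidth is $O(d\sqrt q)$ (Cohen-Addad et al., 2023, Lemma 2.1).
3. A tree decomposition of width within a constant factor of optimal can be found in polynomial time (Seymour and Thomas, 1994).

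The argument below follows the balanced-cut construction of the first two papers. Sample one chain for $M$, and regard clusters on different levels as distinct.

*Step 1: opening clusters.* Start from the partition with one part. To *open* a part of level at least one is to replace it by its children. Let $\mathcal A$ be the partition after $q\ge1$ openings, and mark one vertex in each opened cluster.

Take a part of $\mathcal A$. Inside its parent, follow a path of at most $h$ steps through the children toward the child containing the parent's mark. Either we reach a marked part, or we enter an opened child and land in a part of lower level. In the second case we repeat from there.

Every part is thus within distance $hL$ of a marked part in $M/\mathcal A$. By facts 2 and 3, we can find a tree decomposition of $M/\mathcal A$ with bags of size at most $\kappa\sqrt{q+1}$, where $\kappa=O(\log m)$. This also holds for $q=0$.

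*Step 2: recursive separation.* Fix an integer $J$. A call receives a partition $\mathcal A$ as above and a connected set $U$ that is a union of its parts. The first call receives the one-part partition and $U=V(M)$.

The call performs rounds $j=1,\dots,J$. In round $j$, it finds a set $\mathcal S_j$ of at most $\kappa\sqrt{q+1}$ current parts inside $U$ whose removal leaves components of $M[U]$ with at most $|U|/2$ vertices each. A suitable bag of the decomposition, restricted to $U$, is such a set. The call then opens every member of $\mathcal S_j$ of level at least one.

After all rounds, it picks $j$ uniformly at random. The members of $\mathcal S_j$ of level at least one become holes. It then recurses on each component of $M[U]-\bigcup\mathcal S_j$, with a copy of the final partition. Each component is a union of parts of that partition.

A branch of the recursion has at most $1+\log_2m$ calls, hence $O(J\log m)$ rounds. A round increases $\sqrt{q+1}$ by at most $\kappa/2$. Therefore
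$$|\mathcal S_j|=O(\kappa^2J\log m)=O(J\log^3m).$$
For each call, form a bag from the sets picked by it and by its ancestors. These bags are a tree decomposition of $M/\mathcal D$ of width $O(J\log^4m)$.

*Step 3: probabilities.* The calls whose set $U$ contains a given cluster lie on one branch. A cluster of level at least one is opened the first time it belongs to some $\mathcal S_j$, so this happens at most once. Given the chain, it therefore becomes a hole with probability at most $1/J$.

It follows that a cell lies in a hole with probability at most $L/J$, and that
$$\mathbb E\,\beta_a\le\sum_{i=1}^L O(2^{-i})\cdot\frac{2(2^{i+1}+1)}J=O(L/J).$$
Choose $J=O(\log m/\eta)$ so that both bounds are at most $\eta/2$. This gives (a).

There are $O(m^2)$ distinct quantities in (b) and (c), each bounded by $O(m)$. By Chebyshev's inequality, a list of $O(m^4/\eta^2)$ independent samples satisfies all the bounds with probability at least $1/2$. We check the bounds and resample if one fails. ∎

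**Proof of Lemma 4.**

Let $T_{\mathcal D}$ be obtained from $T$ by deleting each edge whose two triangles belong to the same hole.

In the dual of $T$, the triangles of a hole form a connected set. Contract a spanning tree of each such set, and call the resulting plane multigraph $W$. Take a tree decomposition of $M/\mathcal D$ and replace each cell outside the holes by its at most $\gamma$ triangles. This gives a tree decomposition of $W$ of width $O(\gamma w)$.

The treewidths of a connected plane graph and its dual differ by at most one (Bouchitté et al., 2003). Loops and parallel edges can first be subdivided, which changes the bound by at most a constant. The dual of $W$ contains $T_{\mathcal D}$. Hence $T_{\mathcal D}$ has treewidth $O(\gamma w)$, and fact 3 above computes a decomposition of that order of width.

Each remaining term $E_t$ depends on neighbors of $t$ in $T_{\mathcal D}$. Each difference $|\xi(v_{i+1})-\xi(v_{i-1})|$ depends on neighbors of the non-exceptional vertex $v_i$, because the edges of $\Gamma_Q$ are not deleted.

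Add to every bag all neighbors of its non-exceptional vertices. The bags containing a given vertex still form a subtree, and bag sizes grow by a factor of at most $\gamma+1$. Removing the cell vertices gives the required decomposition. ∎

**Proof of Theorem 2.**

*Step 1: a grid that tests a given function.* Let $V$ be a finite set. For $A\subseteq V$ of size two or three, define
$$\omega_A(\pi)=\frac1{|A|}\Big(\sum_{v\in A}|\pi_v|-\Big|\sum_{v\in A}\pi_v\Big|\Big).$$
Given a nonzero combination $\Theta=\sum_Aw_A\omega_A$, build a grid with unit reactances as follows. Connect the buses $V$ by *idle lines* of rating zero. For each term $A$, add a bus $z_A$ and join it to each $v\in A$ by a *spoke* of rating $w_{\max}=\max_A|w_A|$. Set $ne=0$ and
$$nr_{z_A}=2w_A,\qquad nr_v=-\sum_{A\ni v}2w_A/|A|.$$
If each $\pi_{z_A}$ is the average of $\pi$ on $A$, then $\Phi(\pi)=\Theta(\pi)$.

Suppose that $\Theta\le0$ on $\mathbb R^V$. Let $K^0$ be the subspace of injections with $y_v=-\sum_{A\ni v}y_{z_A}/|A|$ for all $v\in V$. Its support function is zero at the price vectors just described and infinite elsewhere. By Proposition 1, the schedule is deliverable in $K^0$, using activations with $|y_{z_A}|\le2|w_A|$. Such an activation puts no flow on the idle lines and flow $y_{z_A}/|A|$ on each spoke of $z_A$. Hence $(0,nr)\in\mathcal X(F)$.

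Conversely, take $\sigma\in\{-1,1\}^V$ and extend it by averaging to a price vector $\pi$. Put $c_k=\nabla_k\pi$ on the spokes. This flow is conserved at every $z_A$ and can be completed to a circulation through the idle lines. Then $\lambda=\nabla\pi-c$ vanishes on the spokes. By (PRICE), the schedule is not deliverable under any ratings $F'$ with
$$\sum_{k\text{ idle}}F'_k|\lambda_k|<\Theta(\sigma). \tag{5}$$

*Step 2: encoding cuts.* Take a graph on $V$ with real edge weights $a_e$, a family $\mathcal T$ of its triangles, and $W>0$. Use
$$\Theta=\sum_ea_e\omega_e-W\sum_{A\in\mathcal T}p_A,\qquad p_A=3\omega_A-\sum_{e\subset A}\omega_e .$$
If the three prices on $A$ have one sign, all four functions in $p_A$ vanish. Otherwise, up to symmetry and a global sign, they are $(x,y,-z)$ with $x,y,z\ge0$. The three values $\omega_e$ are then $0$, $\min(x,z)$ and $\min(y,z)$, and
$$p_A=2\min(x+y,z)-\min(x,z)-\min(y,z)\ge|\min(x,z)-\min(y,z)|.$$
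For $\sigma\in\{-1,1\}^V$ we have $p_A=0$, so $\Theta(\sigma)$ is the weight of the cut defined by $\sigma$.

For an edge set $Z$, let $\operatorname{odd}(Z)$ count the triangles of $\mathcal T$ with an odd number of edges in $Z$. With $Z_\tau=\{e:\omega_e(\pi)>\tau\}$, the inequality for $p_A$ gives
$$\Theta(\pi)\le\int_0^\infty\big[a(Z_\tau)-W\operatorname{odd}(Z_\tau)\big]\,d\tau .$$
The schedule is therefore deliverable whenever
$$a(Z)\le W\operatorname{odd}(Z)\qquad\text{for every edge set }Z. \tag{6}$$

*Step 3: a hard cut problem.* There are rational constants $\theta\in(0,3/2)$ and $\varepsilon_0>0$ such that, for cubic graphs $G$ on $n$ vertices, it is NP-hard to distinguish a maximum cut of at most $\theta n$ from one of at least $(\theta+\varepsilon_0)n$ (Berman and Karpinski, 1999). Call these the low and high cases.

Take an explicit bounded-degree expander $G'$ on the same vertices (see Hoory et al., 2006). Choose a constant $W_0$ such that every vertex set $U$ has at least $3\min(|U|,n-|U|)/W_0$ outgoing edges in $G'$. For $s,u\in\{0,1\}^n$, put
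$$q(s,u)=\sum_{ij\in G}|s_i-s_j|-\theta\sum_iu_i-3\sum_is_i(1-u_i)-W_0\sum_{ij\in G'}|u_i-u_j|.$$

In the high case, $u=\mathbf 1$ and a maximum cut give $q\ge\varepsilon_0n$.

In the low case $q\le0$ everywhere. To see this, let $U$ be the support of $u$. Setting $s_i=0$ outside $U$ does not decrease $q$. If $|U|\le n/2$, the first sum is then at most $3|U|$. If $|U|>n/2$, the first two terms total at most $\theta(n-|U|)$. In both cases the last term makes $q\le0$.

Since $2s_i(1-u_i)=s_i-u_i+|s_i-u_i|$, the function $q$ is the cut function of a weighted graph $G_1$. Its vertices are the $2n$ variables and a hub $g$, fixed on side zero and adjacent to all of them. All weights are bounded, and so are all degrees except that of $g$.

*Step 4: part (b).* Apply Steps 1 and 2 to $G_1$. Use the triangles $\{g,v,v'\}$ for all edges $vv'$ that avoid $g$, take $W=\max_e|a_e|$, and let the idle lines be the star at $g$.

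An edge set $Z$ agrees with a unique cut on the edges at $g$. It differs from that cut on exactly $\operatorname{odd}(Z)$ other edges. Thus (6) holds in the low case.

In the high case, some $\sigma$ has $\Theta(\sigma)\ge\varepsilon_0n$. Every bus of $V$ other than $g$ has boundedly many spokes, so the vector $\lambda$ in Step 1 has $\|\lambda\|_1=O(n)$. Since $w_{\max}=O(1)$, scaling the schedule and the ratings by $1/w_{\max}$ leaves $\Theta(\sigma)=\Omega(n)$.

Every bus is within two lines of $g$, and all other degrees are bounded. A random walk from any bus thus reaches $g$ in bounded expected time. The unit DC flow from a bus to $g$ is the expected net number of crossings of each line by this walk, so it has bounded $\ell_1$ norm. Each $i^k$ is a difference of two such flows, so $\ell_k=O(1)$.

Consequently (5) holds for $F'=F+\delta_0\ell$ if $\delta_0$ is small enough. This proves (b).

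For the last statement of the theorem, raise the idle ratings to $\delta_0/C$. The low case remains deliverable. In the high case, (5) holds for $F'=CF$, which means that $(0,nr/C)\notin\mathcal X(F)$.

*Step 5: part (a).* Let $n_1=2n+1$. Take the square lattice with $n_1$ rows and $n_1+1$ columns, and add both diagonals of each square. Run $n_1$ disjoint paths from left to right. Between consecutive columns, use the diagonals to swap the paths in rows $(1,2),(3,4),\dots$ and, at alternate steps, in rows $(2,3),(4,5),\dots$. This is the odd–even transposition network. It reverses the order of the paths, so any two of them are joined by a vertical edge somewhere.

Assign one path to each vertex of $G_1$, and let $W=\sum_{e\in G_1}|a_e|=O(n)$. Give weight $-W$ to all path edges. For each edge of $G_1$, put its weight on one vertical edge joining the corresponding paths. Give weight zero to all other edges. A cut that splits a path has weight at most zero, and the other cuts have the weights of the cuts of $G_1$.

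Let $\mathcal T$ contain the four triangles of each square. They generate the cycle space modulo two, so a set $Z$ with $\operatorname{odd}(Z)=0$ is a cut. Every edge set has weight at most $W$. Hence (6) holds in the low case.

Apply Step 1 with the horizontal and vertical edges as idle lines. For each square, form a cell from the spokes of its triangles and diagonals. For each horizontal or vertical edge, form a cell from its idle line and its two spokes. This is a tiling with bounded parameters, in which only the outer mesh is exceptional.

In the high case, the spoke currents can be returned along the sides of their own squares, so $\|\lambda\|_1=O(m)$. Since $w_{\max}=O(n)$, scaling by $1/w_{\max}$ leaves $\Theta(\sigma)=\Omega(1)$. As $\ell_k\le m$, condition (5) holds for $F'=F+\delta_0\ell/m^2$, after decreasing $\delta_0$ if necessary. ∎

## References

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 753–782.

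Berman, P., & Karpinski, M. (1999). On some tighter inapproximability results. *Proceedings of ICALP*, 200–209.

Bienstock, D., & Muñoz, G. (2018). LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28(2), 1121–1150.

Bouchitté, V., Mazoit, F., & Todinca, I. (2003). Chordal embeddings of planar graphs. *Discrete Mathematics*, 273, 85–102.

Chang, H.-C., Cohen-Addad, V., Conroy, J., Le, H., Pilipczuk, M., & Pilipczuk, M. (2025). Embedding planar graphs into graphs of treewidth $O(\log^3n)$. *Proceedings of SODA*. arXiv:2411.00216.

Cohen-Addad, V., Le, H., Pilipczuk, M., & Pilipczuk, M. (2023). Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. *Proceedings of FOCS*.

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4), 439–561.

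Koshevoy, G., & Mosler, K. (1998). Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4(3), 377–399.

Lawler, G., & Narayanan, H. (2009). Mixing times and $\ell_p$ bounds for oblivious routing. *Proceedings of ANALCO*, 66–74.

Madani, M., Ruan, Z., & Papavasiliou, A. (2026). Models and algorithms for reserve deliverability in cross-zonal balancing capacity markets. arXiv:2609.00439.

Martin, R. K., Rardin, R. L., & Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1), 127–138.

Schild, A., Rao, S., & Srivastava, N. (2018). Localization of electrical flows. *Proceedings of SODA*. arXiv:1708.01632.

Seymour, P. D., & Thomas, R. (1994). Call routing and the ratcatcher. *Combinatorica*, 14(2), 217–241.

Van Caelenberg, G., Stratigakos, A., & Spyrou, E. (2026). Network-aware reserve procurement via decision-dependent adaptive robust optimization. arXiv:2611.26175.

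Van Caelenberg, G., Stratigakos, A., & Spyrou, E. (2027). Constructing deployment scenarios for reserve deliverability via adaptive robust optimization. *Electric Power Systems Research*, 263, 113632.
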